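# Proportional Influence in Linear Classification: A Tight Trade-off Between Distortion and Volume

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear classifier has labeled a region of the unit cube $[0,1]^n$, and we compute the influence measure of Datta, Datta, Procaccia and Zick on that region. If one feature has twice the weight of another, does it have about twice the influence? On the full cube, influence is known to respect the order of the absolute weights, but it can be arbitrarily far from proportional to them. We determine how much of the cube can be kept if influence must be proportional to absolute weight within a factor $D$, for every linear classifier. For all $n\ge 2$ and $D>1$, the supremum of the volumes of such Borel regions is $\Theta(\min\{1,(D/n)^{3/4}\})$, with absolute constants. We also characterize the connected open regions on which proportionality is exact.

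## 1 Introduction

An auditor who reports that income is ten times as influential as age in a credit decision is making a quantitative claim. For a complicated classifier there is little to compare this claim against. A linear classifier, however, comes with weights, and it is reasonable to ask that the reported numbers reflect them.

Datta et al. [2015] measure the influence $\chi_i$ of feature $i$ on a dataset $B$ by counting the pairs of points of $B$ that differ only in feature $i$ and have different labels. For finite datasets with binary labels, three axioms determine this measure up to scale. The authors then test its continuous version on linear classifiers. Their Theorem 3.1 shows that when $B=[0,1]^n$, a feature of larger absolute weight has at least as much influence.

This guarantee is ordinal, and on the full cube it has no proportional counterpart: features with very different weights can have almost equal influence (Example 2.2). The axioms leave no room to adjust the measure. The auditor can, however, choose which profiles enter the dataset. This leads to the following question: *how large can a dataset be, if influence on it is to be approximately proportional to weight for every linear classifier?*

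We say that $B$ has *distortion* at most $D$ if, for every linear classifier with nonzero weights $w_1,\dots,w_n$, the numbers $\chi_i/|w_i|$ are within a factor $D$ of one another. Let $V(n,D)$ be the supremum of the volumes of Borel sets $B\subseteq[0,1]^n$ with this property.

**Our Contribution:** We determine $V(n,D)$ up to an absolute constant.

**Theorem 1.1.** *There are absolute constants $c,C>0$ such that for all $n\ge2$ and all $D>1$,*
$$c\,\min\{1,(D/n)^{3/4}\}\;\le\;V(n,D)\;\le\;C\,\min\{1,(D/n)^{3/4}\}.$$

Thus, any dataset that keeps a constant fraction of the cube has distortion $\Omega(n)$. On the other hand, a $cn^{-3/4}$ fraction suffices for distortion $1+\varepsilon$, where $c$ does not depend on $\varepsilon>0$. Passing from distortion $2$ to nearly exact proportionality costs only a constant factor in volume.

We begin by writing influence as an integral over the decision boundary, and use this to characterize the connected open datasets of distortion exactly $1$ (Section 2). The inscribed ball is one of them, but its volume is only $n^{-n/2}e^{O(n)}$. We then prove the lower bound on distortion, which needs just $n$ fixed weight vectors (Section 3). Finally, we construct datasets that match it (Section 4).

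### 1.1 Related Work

The closest result is the ordinal theorem of Datta et al. [2015]. Harder et al. [2023] prove an ordinal statement for a whole class of importance values on Boolean threshold functions. Other work on transparency proposes different measures [Datta, Sen and Zick, 2016; Sliwinski et al., 2019]. We keep the measure and vary the dataset. We are not aware of earlier bounds on $V(n,D)$.

On the full Boolean cube, $\chi$ is a multiple of the Banzhaf index, and the gap between power and weight is a classical subject. Penrose's limit theorem gives asymptotic proportionality for certain sequences of games [Lindner and Machover, 2004], and fails for others [Lindner and Owen, 2007]. Kurz [2018] and Gafni et al. [2021] study worst-case deviations of power from weight. In these works all coalitions are counted. We seek one partial set of profiles that works for all weights and thresholds.

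On the full continuous cube, $\chi$ is one of the $h$-influences of Keller [2011]. The *geometric influence* of Keller et al. [2012] is a boundary measure, and for a halfspace under a Gaussian measure it is proportional to the absolute weights. It depends on distances between states, which the state symmetry axiom of Datta et al. excludes. Keller et al. relate the two notions for monotone sets in product spaces. Our Lemma 2.3 is an identity of the same kind for datasets without product structure.

We borrow the term distortion from social choice [Procaccia and Rosenschein, 2006]. Our construction uses several standard devices: parity checks, Latin hypercubes defined by modular sums, randomly shifted partitions, Chebyshev spacing, and Whitney-type subdivisions.

## 2 Geometric Characterization

Let $N=\{1,\dots,n\}$ be the set of features, with $n\ge2$. A *dataset* is a Borel set $B\subseteq[0,1]^n$ of positive volume. A *linear classifier* is given by a vector $\mathbf w\in\mathbb R^n$ with nonzero entries and a threshold $q$. It sets $v(\mathbf x)=1$ if $\mathbf w\cdot\mathbf x\ge q$, and $v(\mathbf x)=0$ otherwise. The influence of feature $i$ is
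$$\chi_i(B;\mathbf w,q)=\int_{B}\int_{\{b\,:\,(\mathbf x_{-i},b)\in B\}}|v(\mathbf x_{-i},b)-v(\mathbf x)|\,db\,d\mathbf x .$$
This is the formula of Datta et al. for partial datasets, with sums replaced by integrals as in their treatment of linear classifiers. Changing $B$ on a null set does not affect it.

**Definition 2.1.** The *distortion* $\operatorname{dist}(B)$ is the least $D\ge1$ such that
$$\frac{\chi_j(B;\mathbf w,q)}{|w_j|}\le D\,\frac{\chi_i(B;\mathbf w,q)}{|w_i|}$$
for all linear classifiers and all $i,j\in N$. It is infinite if there is no such $D$.

**Example 2.2.** Let $B=[0,1]^n$, let the weights be positive, and let $0<q<\min_kw_k$. The points labeled $0$ form a simplex $Z$, whose chords in direction $i$ have length at most $q/w_i$. Hence
$$2(1-q/w_i)\operatorname{Vol}(Z)\le\chi_i\le2\operatorname{Vol}(Z).$$
As $q\to0$, all ratios $\chi_i/\chi_j$ tend to $1$, whatever the weights are. The cube therefore has infinite distortion.

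We now separate the role of the dataset from that of the classifier. Writing $|\cdot|$ for the length of a subset of $\mathbb R$, define for $\mathbf x\in\mathbb R^n$
$$\ell_i^-(\mathbf x)=|\{b<x_i:(\mathbf x_{-i},b)\in B\}|,\qquad \ell_i^+(\mathbf x)=|\{b>x_i:(\mathbf x_{-i},b)\in B\}|,$$
$$m_i=\ell_i^-+\ell_i^+,\qquad h_i=\ell_i^-\ell_i^+ .$$
The function $m_i$ does not depend on $x_i$, and $h_i$ vanishes outside the cube.

For a bounded Borel function $f$ of bounded support, its Radon transform is
$$R[f](\mathbf w,q)=\frac1{|w_k|}\int_{\mathbb R^{n-1}}f\Big(\mathbf x_{-k},\frac{q-\mathbf w_{-k}\cdot\mathbf x_{-k}}{w_k}\Big)\,d\mathbf x_{-k}.\tag{1}$$
This is the surface integral of $f$ over the hyperplane $\mathbf w\cdot\mathbf x=q$, divided by $\|\mathbf w\|$. In particular, it does not depend on the choice of $k$.

**Lemma 2.3.** *For every dataset and linear classifier, $\chi_i(B;\mathbf w,q)=2|w_i|\,R[h_i](\mathbf w,q)$.*

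*Proof.* A line in direction $i$ crosses the decision boundary at one point $\mathbf x$. The ordered pairs of points of $B$ on this line with different labels have measure $2h_i(\mathbf x)$. Integrate over $\mathbf x_{-i}$ and use (1) with $k=i$. ∎

For a ball, the intersecting chords theorem gives $h_1=\dots=h_n$, so balls have distortion $1$. We next find all connected open datasets with this property. A polynomial is *multi-affine* if it has degree at most one in each variable.

**Theorem 2.4.** *A connected open dataset $B$ has distortion $1$ if and only if, up to a null set, it is a bounded connected component of $\{\mathbf x\in\mathbb R^n:P(\mathbf x)>\|\mathbf x\|^2\}$ for some multi-affine polynomial $P$.*

*Proof.* Let $p=P-\|\mathbf x\|^2$ and let $\Omega$ be a bounded component of $\{p>0\}$. On a line in direction $i$ that meets $\Omega$, we have $p=(x_i-a)(b-x_i)$ for some $a<b$, and the section of $\Omega$ is $(a,b)$. So for the dataset $\Omega$ we get $h_i=p\,\mathbb I_\Omega$ for every $i$, and the distortion is $1$.

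Conversely, suppose that $\operatorname{dist}(B)=1$. The Fourier transform of $h_i$ at $\mathbf w$ is $\int e^{-\mathrm iq}R[h_i](\mathbf w,q)\,dq$. By Lemma 2.3, these transforms agree on a dense set, and hence everywhere. Thus all the $h_i$ equal one function $h$ almost everywhere.

On every interval in direction $i$ contained in $B$, the function $h_i$ is a quadratic with leading coefficient $-1$. Therefore $\partial_i^2(h+\|\mathbf x\|^2)=0$ on $B$ in the sense of distributions, for every $i$. In particular $h+\|\mathbf x\|^2$ is harmonic, so it has a smooth representative, which is locally a multi-affine polynomial. Since $B$ is connected, it is a single such polynomial $P$. Write $p=P-\|\mathbf x\|^2$.

Both $h_i$ and $p$ are continuous along lines in direction $i$. So on almost every such line, they agree throughout the section of $B$. Suppose this section is nonempty. Differentiating gives $m_i-2\ell_i^-=\text{const}-2x_i$, so $x_i-\ell_i^-$ is constant on the section. The section therefore has full measure in its convex hull $(a,b)$, and $p=(x_i-a)(b-x_i)$ on the line. We conclude that almost every axis-parallel section of $B$ is either empty or agrees with the section of $\{p>0\}$ up to a null set.

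It follows that $p\ge0$ on $B$. Since $B$ is open and $p$ is strictly concave in $x_1$, in fact $p>0$ on $B$. Let $\Omega$ be the component of $\{p>0\}$ containing $B$. By the previous paragraph, all distributional partial derivatives of $\mathbb I_B$ vanish in $\Omega$. Hence $\Omega\setminus B$ is null, which also implies that $\Omega$ is bounded. ∎

**Example 2.5.** These datasets need not be ellipsoids. The off-diagonal entries of positive definite $3\times3$ correlation matrices form a bounded component of $\{1+2y_1y_2y_3>\|\mathbf y\|^2\}$. Substituting $y_i=2x_i-1$ and dividing the inequality by $4$ shows that this body, placed in $[0,1]^3$, has distortion $1$.

## 3 A Lower Bound on Distortion

We now return to arbitrary datasets. The obstruction to proportionality lies near the faces of the cube. When $x_i$ is close to $0$, the value $h_i$ is small, and bounded distortion forces the other $h_j$ to be small there on average. Yet a typical point of the cube is within about $1/n$ of some face.

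We write $\lesssim$ and $\asymp$ for comparisons up to absolute constants. In this section, integrals in $\mathbf x$ are restricted to $[0,1]^n$.

**Lemma 3.1.** *If $\operatorname{dist}(B)\le D$, then for all $i\ne j$ and all $t\ge1/n$,*
$$\int_{x_i<t}m_j^3\;\le\;12Dt\int_{x_i<2t}\mathbb I_B\,m_i .$$

*Proof.* Along a line in direction $j$, the derivative of $\ell_j^-$ is $\mathbb I_B$ almost everywhere. Hence
$$\int_0^1h_j\,dx_j\ge\int_0^1\mathbb I_B\,\ell_j^-(m_j-\ell_j^-)\,dx_j=\frac{m_j^3}6 .$$
Take $w_i=1$ and $w_k=n^{-2}$ for $k\neq i$, so that $x_i\le\mathbf w\cdot\mathbf x\le x_i+1/n$ on the cube. By Lemma 2.3, $R[h_j]\le D\,R[h_i]$. Integrating this over $q<2t$ gives the middle inequality in
$$\int_{x_i<t}h_j\le\int_{\mathbf w\cdot\mathbf x<2t}h_j\le D\int_{\mathbf w\cdot\mathbf x<2t}h_i\le D\int_{x_i<2t}h_i .$$
Finally, $h_i(\mathbf x)\le\ell_i^-(\mathbf x_{-i},2t)\,m_i(\mathbf x)$ when $x_i<2t$. So the last integral is at most $2t\int_{x_i<2t}\mathbb I_B\,m_i$. ∎

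**Theorem 3.2.** *If $\operatorname{dist}(B)\le D$, then $\operatorname{Vol}(B)\lesssim(D/n)^{3/4}$.*

*Proof.* We may assume that $n\ge4$. For $i\ne j$, let
$$\sigma_i(\mathbf x)=n\min_{k\ne i}x_k,\qquad\sigma_{ij}(\mathbf x)=n\min_{k\ne i,j}x_k .$$
At a uniformly random point, each of these exceeds $u\geq 0$ with probability at most $e^{-u(n-2)/n}\le e^{-u/2}$. Consequently $\int e^{\sigma_i/4}\le2$ and $\int e^{3\sigma_{ij}/8}\le4$. Define
$$Q=\max_j\int m_j^3\,e^{-\sigma_j/2},\qquad \Lambda=\sup_{t\ge1/n}\ \max_{i\ne j}\ t^{-16/7}\int_{x_i<t}m_j^3 .$$
Both quantities are finite. By Hölder's inequality,
$$\operatorname{Vol}(B)=\int m_j\le Q^{1/3}\Big(\int e^{\sigma_j/4}\Big)^{2/3}\lesssim Q^{1/3}.\tag{2}$$
We proceed by bounding each of $Q$ and $\Lambda$ in terms of the other.

First, $e^{-\sigma_j/2}\le\sum_{k\ge1}e^{-(k-1)/2}\,\mathbb I(\sigma_j<k)$. Moreover, $\sigma_j<k$ means that $x_i<k/n$ for some $i\ne j$. Thus
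$$Q\le n\sum_{k\ge1}e^{-(k-1)/2}\Lambda\,(k/n)^{16/7}\lesssim\Lambda\,n^{-9/7}.\tag{3}$$
By (2) and (3), both $Q$ and $\Lambda$ are positive.

Next, fix $i\ne j$ and $t\ge1/n$. Neither $m_i$ nor $\sigma_i$ depends on $x_i$, so Hölder's inequality gives
$$\int_{x_i<t}\mathbb I_B\,m_i\le(tQ)^{1/3}\Big(\int_{x_i<t}\mathbb I_B\,e^{\sigma_i/4}\Big)^{2/3}.$$
We have $\sigma_i\le\sigma_{ij}$, and $\sigma_{ij}$ depends on neither $x_i$ nor $x_j$. Integrating over $x_j$ and applying Hölder's inequality again,
$$\int_{x_i<t}\mathbb I_B\,e^{\sigma_i/4}\le\int_{x_i<t}m_j\,e^{\sigma_{ij}/4}\le(\Lambda t^{16/7})^{1/3}(4t)^{2/3}.$$
Together, these two estimates give
$$\int_{x_i<t}\mathbb I_B\,m_i\lesssim Q^{1/3}\Lambda^{2/9}\,t^{9/7}.$$
Use this at $2t$ in Lemma 3.1, divide by $t^{16/7}$, and take the supremum. We obtain $\Lambda\lesssim DQ^{1/3}\Lambda^{2/9}$, that is,
$$\Lambda^{7/9}\lesssim DQ^{1/3}.\tag{4}$$

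By (3) and (4), $Q^{7/9}\lesssim\Lambda^{7/9}/n\lesssim(D/n)\,Q^{1/3}$. Hence $Q\lesssim(D/n)^{9/4}$, and (2) completes the proof. ∎

The proof uses only the $n$ weight vectors proportional to $(1,\dots,1,n^2,1,\dots,1)$. The bound therefore holds even if proportionality is required only for positive integer weights of size at most $n^2$.

## 4 A Matching Construction

We reduce the construction to a coloring problem on an interval, and then solve that problem.

### 4.1 From Colorings to Datasets

**Definition 4.1.** An *$M$-coloring* of a compact interval $X$ is a step function $g:X\to\mathbb Z_M$ with finitely many steps. Its *crossing function* is
$$\kappa_g(u)=\sum_{a\in\mathbb Z_M}|\{u'<u:g(u')=a\}|\cdot|\{u'>u:g(u')=a\}| .$$
An *$(L,M)$-scheme* is a list $g_1,\dots,g_L$ of $M$-colorings. Its crossing function is $\kappa=\frac1L\sum_l\kappa_{g_l}$, and we write $\kappa^*=\max\kappa$. The scheme is *regular* if $\kappa(u)$ is at least a positive constant times the distance from $u$ to the nearer endpoint of $X$.

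The function $\kappa_g$ is Lipschitz and vanishes at the endpoints. For almost every $u$,
$$\kappa_g'(u)=|\{u'>u:g(u')=g(u)\}|-|\{u'<u:g(u')=g(u)\}|.\tag{5}$$

To see why colorings are relevant, keep only the profiles whose $n$ colors add up to a random element of $\mathbb Z_M$. This retains a $1/M$ fraction of $X^n$ in expectation. Each axis-parallel line retains one color class, so the expected value of $h_i(\mathbf x)$ is $\kappa_g(x_i)$. If $\kappa_g$ were constant, this would be the same for all features.

The next lemma turns this observation into a single deterministic dataset. It also corrects for the variation of $\kappa$, by thinning the data where $\kappa$ is small. Its proof appears in the appendix.

**Lemma 4.2.** *Consider a regular $(L,M)$-scheme on $X$ with $LM=2^d$, where $d$ is an integer and $1\le d\le n/2-1$. Let $D_0\ge1$, and set*
$$\varphi_0(u)=\min\Big\{1,\sqrt{D_0\,\kappa(u)/\kappa^*}\Big\},\qquad T=\int_X\frac{du}{\varphi_0(u)} .$$
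*For every $D>D_0$ there is a dataset $B\subseteq[0,1]^n$ with*
$$\operatorname{dist}(B)\le D\qquad\text{and}\qquad\operatorname{Vol}(B)\ge\frac1{4M}\Big(\frac{|X|}T\Big)^n .$$

### 4.2 A Scheme with a Nearly Constant Crossing Function

We need a scheme with few colors whose crossing function is nearly constant outside two margins of a small width $\delta$.

The following rough calculation explains the exponent $3/4$. A partition into $M$ equal intervals has a crossing function of order $M^{-2}$. At the inner end of a margin, we can reach the value $\delta s$ by giving the margin the color of one longer interval, of length $s$. If that interval is placed at random, it contributes about $s^3$ on average. Balancing $M^{-2}$, $\delta s$ and $s^3$ gives $M\asymp\delta^{-3/4}$. We now arrange for the three contributions to have an almost constant sum.

**Lemma 4.3.** *There are absolute constants $r_0,C_1$ with the following property. For all integers $r\ge r_0$ and $L\ge r^{20}$, there is a regular $(L,r^3)$-scheme on $X=[-1-\delta,1+\delta]$, where $0<\delta\le C_1r^{-4}\le1/2$, such that:*

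1. *$\kappa(u)\ge(1-C_1r^{-4})\,\kappa^*$ for all $u\in[-1,1]$;*
2. *$\kappa(u)\ge\frac y{2\delta}\,\kappa^*$ whenever $u$ is at distance $y\le\delta$ from an endpoint of $X$.*

*Proof.* Throughout, $r$ is sufficiently large. Cut the circle $\mathbb R/2\pi\mathbb Z$ into $r^3$ equal arcs. Merge $r$ consecutive ones into a *long arc* of length $\omega=2\pi/r^2$. Rotate the partition so that the midpoint $\zeta$ of the long arc is uniformly distributed.

Two points at angular distance $\alpha\in[0,\pi]$ lie in the same arc with probability
$$\rho(\alpha)=\frac1{2\pi}\sum_{\text{arcs }A}\max\{|A|-\alpha,0\},$$
which vanishes for $\alpha\ge\omega$. Define
$$\gamma=\int_0^\omega\rho(\alpha)\sin\alpha\,d\alpha,\qquad\delta=\frac{2\pi\gamma}{\sin(\omega/2)} .$$
Then $\gamma\asymp\sum_A|A|^3\asymp r^{-6}$, and so $\delta\asymp r^{-4}$.

We define a random coloring $g$ of $X$. Give each arc its own color. For $\theta\in[0,\pi]$, the point $u=-\cos\theta$ receives the color of the arc containing $\theta$. Given $\zeta$, with probability $(1-\cos\zeta)/2$ the right margin $(1,1+\delta]$ receives the color of the long arc, and the left margin $[-1-\delta,-1)$ receives a new color. Otherwise the roles of the margins are exchanged. At most $r^3-r+2\le r^3$ colors are used.

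Let $\bar\kappa=\mathbb E\,\kappa_g$. By (5), for almost every $u=-\cos\theta$ in $[-1,1]$,
$$\bar\kappa'(u)=\int_0^{\pi-\theta}\rho(\alpha)\sin(\theta+\alpha)\,d\alpha-\int_0^\theta\rho(\alpha)\sin(\theta-\alpha)\,d\alpha-\frac\delta{2\pi}\int_{\theta-\omega/2}^{\theta+\omega/2}\cos\zeta\,d\zeta .$$
The first two terms account for points of $[-1,1]$, and the third for the margins. By the choice of $\delta$, the third term contributes $-2\gamma\cos\theta$.

If $\omega\le\theta\le\pi-\omega$, the first two integrals may both be taken over $[0,\omega]$. They then contribute $2\gamma\cos\theta$ together, so $\bar\kappa'(u)=0$. For the remaining $\theta$, one of them misses part of $[0,\omega]$. On that part its sine factor is at most $\sin\alpha$ in absolute value, so $|\bar\kappa'(u)|\le\gamma$. These values of $u$ have total length $2(1-\cos\omega)\le\omega^2$. Hence $\bar\kappa$ varies by at most $\gamma\omega^2\lesssim r^{-10}$ on $[-1,1]$.

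Each point of $[-1,1]$ has the color of the long arc with probability $r^{-2}$, and exactly one margin has that color. Therefore $\bar\kappa(-1)+\bar\kappa(1)=2\delta r^{-2}$, and
$$\bar\kappa=\delta r^{-2}+O(r^{-10})\quad\text{on }[-1,1].$$

Now draw $L$ independent copies of $g$, and let $\kappa$ be the crossing function of the resulting scheme. Since $|\kappa_g'|\le|X|\le3$,
$$\mathbb E\max_X|\kappa-\bar\kappa|\le\int_X\mathbb E\,|\kappa'-\bar\kappa'|\le\frac9{\sqrt L}\le9r^{-10}.$$
Fix a sample for which the maximum is at most $9r^{-10}$. As $\delta r^{-2}\asymp r^{-6}$, it satisfies
$$\kappa=\delta r^{-2}\big(1+O(r^{-4})\big)\quad\text{on }[-1,1].\tag{6}$$

Each margin is monochromatic in every coloring. So at distance $y\le\delta$ from the left endpoint,
$$\kappa=\frac y\delta\,\kappa(-1)+y(\delta-y),$$
and similarly on the right. For large $r$ we have $\delta^2\le\kappa(\pm1)$, so these expressions are nondecreasing in $y$. Thus $\kappa^*$ is attained in $[-1,1]$. Both assertions now follow from (6), and they imply regularity. ∎

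### 4.3 Choosing the Parameters

**Theorem 4.4.** *For all $n\ge2$ and $D>1$, there is a dataset $B\subseteq[0,1]^n$ with $\operatorname{dist}(B)\le D$ and $\operatorname{Vol}(B)\gtrsim\min\{1,(D/n)^{3/4}\}$.*

*Proof.* If $n$ is below an absolute constant, the inscribed ball suffices. So assume that $n$ is large.

Set $D_0=1$ if $D\le4$, and $D_0=\min\{D/2,n\}$ otherwise. Then $\min\{D,n\}/4\le D_0<D$ and $D_0\le n$. Let $r$ be the least power of two that is at least $\max\{r_0,(n/D_0)^{1/4}\}$, so that $r\asymp(n/D_0)^{1/4}$. Put
$$M=r^3,\qquad d=\lfloor n/2\rfloor-1,\qquad L=2^d/M .$$
For large $n$, the number $L$ is an integer and $L\ge r^{20}$. We apply Lemma 4.2 to the scheme of Lemma 4.3.

It remains to bound $T-|X|=\int_X(1/\varphi_0-1)$. If $D_0=1$, the interval $[-1,1]$ contributes $O(r^{-4})=O(1/n)$. Otherwise $D_0\ge2$, so $\varphi_0=1$ on $[-1,1]$ and this interval contributes nothing. In both cases, each margin contributes at most
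$$\int_0^{2\delta/D_0}\Big(\sqrt{\frac{2\delta}{D_0\,y}}-1\Big)dy=\frac{2\delta}{D_0}\lesssim\frac1n .$$
Since $|X|\ge2$, we get $(|X|/T)^n\gtrsim1$. Hence $\operatorname{Vol}(B)\gtrsim r^{-3}\asymp(D_0/n)^{3/4}$. ∎

Theorems 3.2 and 4.4, together with $\operatorname{Vol}(B)\le1$, prove Theorem 1.1.

## 5 Conclusions and Future Work

The ordinal guarantee of Datta et al. can be strengthened to a proportional one without changing their measure, provided that the dataset is restricted. For every tolerance $D>1$, we have determined the volume that can be kept, up to an absolute constant.

The largest volume at $D=1$ remains open. Our construction becomes finer as $D\to1$, and it does not give exact proportionality in the limit. For connected open datasets, Theorem 2.4 turns this question into an extremal problem about multi-affine polynomials.

The datasets of Section 4 are highly fragmented. It would be useful to know the trade-off for convex datasets, or for datasets with a short description. Finally, distortion is a worst case over all weights and thresholds, including classifiers that reject very few profiles. The trade-off may be different for classifiers whose two classes have comparable volume.

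## References

- Amit Datta, Anupam Datta, A. D. Procaccia and Y. Zick. Influence in classification via cooperative game theory. *IJCAI*, 2015. arXiv:1505.00036.
- Anupam Datta, S. Sen and Y. Zick. Algorithmic transparency via quantitative input influence. *IEEE Symposium on Security and Privacy*, 2016.
- Y. Gafni, R. Lavi and M. Tennenholtz. Worst-case bounds on power vs. proportion in weighted voting games with application to false-name manipulation. arXiv:2108.09216, 2021.
- H. Harder, S. Jantsch, C. Baier and C. Dubslaff. A unifying formal approach to importance values in Boolean functions. arXiv:2305.08103, 2023.
- N. Keller. On the influences of variables on Boolean functions in product spaces. *Combinatorics, Probability and Computing*, 2011. arXiv:0905.4216.
- N. Keller, E. Mossel and A. Sen. Geometric influences. *Annals of Probability*, 40(3):1135–1166, 2012.
- S. Kurz. Approximating power by weights. arXiv:1802.00497, 2018.
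- I. Lindner and M. Machover. L. S. Penrose's limit theorem: proof of some special cases. *Mathematical Social Sciences*, 47(1):37–49, 2004.
- I. Lindner and G. Owen. Cases where the Penrose limit theorem does not hold. *Mathematical Social Sciences*, 53(3):232–238, 2007.
- A. D. Procaccia and J. S. Rosenschein. The distortion of cardinal preferences in voting. *Cooperative Information Agents*, 2006.
- J. Sliwinski, M. Strobel and Y. Zick. Axiomatic characterization of data-driven influence measures for classification. *AAAI*, 2019. arXiv:1708.02153.

## Appendix: Proof of Lemma 4.2

We attach a rapidly oscillating sign to each coordinate, and let these signs select a coloring and a target sum. A parity check ensures that two points of the dataset on the same axis-parallel line make the same selection. We first construct sign patterns that are nearly uncorrelated under every affine change of variable.

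**Lemma A.1.** *For every $n$ and $\eta>0$, there are an integer $K\ge1/\eta$ and functions $\beta_1,\dots,\beta_n$ on $\mathbb R$ as follows. Each vanishes outside $[0,1)$ and is constant, with value $\pm1$, on each interval $[\nu/K,(\nu+1)/K)$ for $0\le\nu<K$. For all $j\ne j'$ and all real $t,\alpha,\alpha'$,*
$$\Big|\int_0^t\beta_j\Big|\le\eta,\qquad\Big|\int_{\mathbb R}\beta_j(x)\,\beta_{j'}(\alpha x+\alpha')\,dx\Big|\le\eta .$$

*Proof.* Choose all signs independently and uniformly. The second integrand has $O(K)$ jumps. Its integral is therefore within $O(1/K)$ of its Riemann sum at the points $p/K^2$, $0\le p<K^2$.

This sum depends on $(\alpha,\alpha')$ only through the face containing that point in the arrangement of the lines $\alpha p/K^2+\alpha'=\nu/K$, where $0\le\nu\le K$. There are $O(K^3)$ lines, and hence $O(K^6)$ faces of all dimensions.

Fix a face and condition on $\beta_{j'}$. The sum is then a combination of the $K$ signs of $\beta_j$, with coefficients of absolute value at most $1/K$. By Hoeffding's inequality, its absolute value exceeds $\eta/2$ with probability at most $2e^{-\eta^2K/8}$. The same bound holds for each partial integral $\int_0^{\nu/K}\beta_j$. For large $K$, a union bound gives the result. ∎

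*Proof of Lemma 4.2.* Fix $\varepsilon>0$ with $(1+\varepsilon)D_0<D$.

**Cells.** Partition the interior of $X$ into a doubly infinite sequence of consecutive half-open intervals, called *cells*, such that:

- every $g_l$ is constant on each cell (we may take the colorings to be right-continuous);
- $\kappa$ varies by a factor of at most $1+\varepsilon$ on each cell;
- the lengths of adjacent cells have bounded ratio.

This is possible because $\kappa$ is Lipschitz and the scheme is regular. Near each endpoint we use a geometric sequence of cut points with ratio close to $1$, and in between we use finitely many cells.

On each cell, let $\varphi$ be the supremum of $\varphi_0$ over that cell. Then $\varphi\le1$ and $\varphi_0^2\le\varphi^2\le(1+\varepsilon)\varphi_0^2$. Put $T'=\int_X1/\varphi$. We have $T'\le T$, and $T$ is finite by regularity.

Stretch each cell by the factor $1/(T'\varphi)$, and lay the cells end to end in their original order. They fill $(0,1)$. From now on we regard $g_l$, $\varphi$ and $\kappa$ as functions on $(0,1)$. Adjacent cells still have comparable lengths and comparable values of $\varphi$. The measure $\mu=\varphi\,dt$ is the image of length on $X$, divided by $T'$. In particular, $\mu(0,1)\ge|X|/T$.

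Define
$$k_{l,a}(t)=\mu\big(\{g_l=a\}\cap(0,t)\big)\;\mu\big(\{g_l=a\}\cap(t,1)\big),\qquad k=\frac1L\sum_{l,a}k_{l,a}=\frac{\kappa}{T'^2}.$$
Since $\kappa/\varphi_0^2=\max\{\kappa,\kappa^*/D_0\}$ lies in $[\kappa^*/D_0,\kappa^*]$, we have
$$\sup\,(k/\varphi^2)\le(1+\varepsilon)D_0\,\inf\,(k/\varphi^2).\tag{7}$$

We now choose a small $\eta>0$. The constants in $O(\cdot)$ below may depend on everything fixed so far. They do not depend on $\eta$, on the objects given by Lemma A.1, on the point, or on the classifier. For instance, regularity gives
$$\mu(0,t)\,\mu(t,1)=O(k(t)).\tag{8}$$

**The dataset.** Take $K$ and $\beta_1,\dots,\beta_n$ from Lemma A.1. Let $\xi(t)\in[0,1)$ be the relative position of $t$ in its cell. For $\mathbf x\in(0,1)^n$, write $s_j=\beta_j(\xi(x_j))$. Fix an identification of $\{\pm1\}^d$ with $\{1,\dots,L\}\times\mathbb Z_M$. Let $B$ consist of the points $\mathbf x\in(0,1)^n$ satisfying:

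- **(B1)** $s_1s_2\cdots s_n=1$;
- **(B2)** $\sum_jg_l(x_j)=\tau$, where $(l,\tau)$ corresponds to $\mathbf z=(s_1s_2,\,s_3s_4,\dots,s_{2d-1}s_{2d})$;
- **(B3)** the fractional part of $K\sum_j\xi(x_j)$ is less than $\prod_j\varphi(x_j)$.

**Sections.** Fix $i$ and $\mathbf x_{-i}\in(0,1)^{n-1}$, and put $\Phi_i=\prod_{j\ne i}\varphi(x_j)$. On the corresponding line, (B1) prescribes $s_i=\prod_{j\ne i}s_j$. This determines $\mathbf z$ as a function $\mathbf z^i$ of $\mathbf x_{-i}$, and hence determines $(l,\tau)$. Given (B1), condition (B2) says that $g_l(x_i)=a$, where
$$a=\tau-\sum_{j\ne i}g_l(x_j).\tag{9}$$

As $x_i$ crosses one of the $K$ equal subintervals of a cell, $K\xi(x_i)$ increases by exactly $1$. So (B3) keeps exactly a $\Phi_i\varphi(x_i)$ fraction of that subinterval. Now let $J$ be an initial or final segment of a cell $I$ on which $g_l=a$. By the first bound of Lemma A.1 and $1/K\le\eta$, the section of $B$ meets $J$ in length $\Phi_i\big(\frac12\mu(J)+O(\eta)\mu(I)\big)$.

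The cell containing $x_i$ has a neighbor of comparable mass on each side. Its mass is therefore $O(\min\{\mu(0,x_i),\mu(x_i,1)\})$. Summing over cells gives
$$\ell_i^-(\mathbf x)=\Phi_i\Big(\tfrac12\,\mu\big(\{g_l=a\}\cap(0,x_i)\big)+O(\eta)\,\mu(0,x_i)\Big),\tag{10}$$
and the same formula holds for $\ell_i^+$ with $(x_i,1)$ in place of $(0,x_i)$. Multiplying the two and using (8), we obtain
$$h_i(\mathbf x)=\tfrac14\Phi_i^2\big(k_{l,a}(x_i)+O(\eta)\,k(x_i)\big).\tag{11}$$

**Expansion in the signs.** For a fixed $\mathbf x$, regard $k_{l,a}(x_i)$, with $a$ given by (9), as a function of a free variable $\mathbf z=(l,\tau)\in\{\pm1\}^d$. It is nonnegative with mean $k(x_i)/M$. So all its Fourier–Walsh coefficients have absolute value at most $k(x_i)/M$.

Now substitute $\mathbf z=\mathbf z^i$. A nonconstant character of $\mathbf z$ has the form $\prod_{j\in U}s_j$, where $U$ is a nonempty union of the pairs in (B2). Thus $2\le|U|\le2d\le n-2$. If $i\in U$, replacing $s_i$ by its prescribed value turns the character into $\prod_{j\notin U}s_j$. Hence the term appearing in (11) satisfies
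$$k_{l,a}(x_i)=\frac{k(x_i)}M+\sum_SG_S(\mathbf x)\prod_{j\in S}s_j .\tag{12}$$
The sum has $2^d-1$ terms, each with $S\subseteq N\setminus\{i\}$ and $|S|\ge2$. Each coefficient satisfies $|G_S|\le k(x_i)/M$, and for $j\ne i$ it depends on $x_j$ only through its cell.

**Integration over a hyperplane.** Let $F_i(\mathbf x)=k(x_i)\Phi_i^2$, and extend all functions by zero outside $(0,1)^n$. We claim that for every linear classifier and every $S$ in (12),
$$\Big|R\Big[\Phi_i^2\,G_S\prod_{j\in S}s_j\Big]\Big|=O(\eta)\,R[F_i].\tag{13}$$

Choose distinct $j,j'\in S$. Use (1) with $x_{j'}$ eliminated, and fix all the remaining variables except $x_j$. Then $x_{j'}$ is a nonconstant affine function of $x_j$. Let $I$ range over the cells of $x_j$, and let $I'$ range over the preimages of the cells of $x_{j'}$ under this function.

On $I\cap I'$, every factor of the integrand other than $s_js_{j'}$ is constant, and the integrand is at most $F_i$ in absolute value. Applying the second bound of Lemma A.1 in each of the two orders gives
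$$\Big|\int_{I\cap I'}s_js_{j'}\,dx_j\Big|\le\eta\min\{|I|,|I'|\}.$$

Let $\hat I$ be the union of $I$ and its two neighbors, and define $\hat I'$ likewise. If $I\cap I'\ne\emptyset$, then $\min\{|I|,|I'|\}=O(|\hat I\cap\hat I'|)$, because neighbors have comparable lengths. Moreover, $F_i$ varies by a bounded factor on $\hat I\cap\hat I'$, since $x_i$ is fixed. The contribution of $I\cap I'$ is therefore
$$O(\eta)\int_{\hat I\cap\hat I'}F_i\,dx_j .$$
Each point lies in at most nine of the sets $\hat I\cap\hat I'$. Summing over $I,I'$ and integrating over the fixed variables proves (13).

**Distortion.** By (11), (12) and (13),
$$R[h_i]=\frac{1+O(\eta)}{4M}\,R[F_i],$$
uniformly over all linear classifiers. Since
$$F_i(\mathbf x)=\frac{k(x_i)}{\varphi(x_i)^2}\prod_{j\in N}\varphi(x_j)^2,$$
inequality (7) gives $F_j\le(1+\varepsilon)D_0F_i$ pointwise for all $i,j$. By Lemma 2.3, $\operatorname{dist}(B)\le(1+O(\eta))(1+\varepsilon)D_0$. This is at most $D$ when $\eta$ is small enough.

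**Volume.** Adding (10) to its counterpart for $\ell_i^+$ gives
$$m_i=\tfrac12\Phi_i\,\mu(\{g_l=a\})+O(\eta).$$
Expand $\mu(\{g_l=a\})$ in the signs as in (12). Its constant term is $\mu(0,1)/M$. Every other term, multiplied by $\Phi_i$, is the product of some $s_j$ with a bounded function that depends on $x_j$ only through its cell. By the first bound of Lemma A.1, it integrates to $O(\eta)$. Therefore
$$\operatorname{Vol}(B)=\int m_i\,d\mathbf x_{-i}=\frac{\mu(0,1)^n}{2M}+O(\eta)\ge\frac1{4M}\Big(\frac{|X|}T\Big)^n$$
when $\eta$ is small enough. ∎
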